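# INTERSECTING RANDOM HALF CUBES WITH LIMITED MEMORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent uniform points $\xi^1,\dots,\xi^M$ of $Q_N=\{-1,1\}^N$ are shown once, in order, to an algorithm with unlimited computing power and $S$ bits of memory. It must then name a point $x$ of a given set $A\subset Q_N$ with $\xi^k\cdot x\ge 0$ for every $k$. We prove that for $N(\log N)^{14}\le S\le N^2/(\log N)^{12}$ this task has a sharp threshold at
$$M=\frac{\log \operatorname{card}A+o(N)}{\log N},$$
whatever the shape of $A$. For the whole cube the threshold is $N/\log_2N$, and a simple rule attains it. For arbitrary subsets of the sphere we obtain the corresponding bounds in terms of covering numbers. If $A\subset Q_N$ has exponential size and linear minimum distance, then $p$ passes gain at most a constant factor as long as $pS\le N^{2-\varepsilon}$.

## 1. Introduction.

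For $\xi$ in $Q_N=\{-1,1\}^N$, let
$$H(\xi)=\{x\in\mathbb R^N;\ \xi\cdot x\ge0\}.$$
The trace of this set on $Q_N$ is a half cube. Throughout, the *patterns* $\xi^1,\xi^2,\dots$ are independent and uniform on $Q_N$, and
$$H_M=\bigcap_{k\le M}H(\xi^k).$$
A point of $H_M$ is a choice of weights with which one neuron stores $M$ patterns. Binary weights can store a number of patterns proportional to $N$.

**Theorem A.** [K-R], [T]. *There is $\alpha_0>0$ such that, with probability tending to one, $Q_N\cap H_M$ has at least $2^{3N/4}$ points if $M\le\alpha_0N$, and is empty if $M\ge(1-\alpha_0)N$.*

For Gaussian patterns the exact threshold is the subject of [D-S], [Hu], [Sh]. The algorithm of [K-R], which finds a point of $H_M$ for $M$ proportional to $N$, returns to the patterns several times. The classical rules of Hebb type look at each pattern once and then discard it. They lose a logarithm.

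**Theorem B.** [V], [F-V]. *The probability that the point $x_i=\operatorname{sign}\sum_{k\le M}\xi^k_i$ belongs to $H_M$ tends to one if $M\le(1-\varepsilon)N/(\pi\log N)$, and to zero if $M\ge(1+\varepsilon)N/(\pi\log N)$.*

We will show that the logarithm is the price of discarding the patterns, and we will compute this price for every set of binary weights.

A *one-pass rule with memory $S$ and values in $A$* consists of a state $z_0\in\{0,1\}^S$ and of maps
$$z_k=\varphi_k(z_{k-1},\xi^k)\in\{0,1\}^S,\qquad X=\psi(z_M)\in A .$$
The maps are arbitrary, and may depend on $N$, $M$ and $A$. A *$p$-pass rule* reads the same sequence $p$ times, in the same order. Allowing coin tosses does not change the best probability of success, since the coins can be fixed. By fixing the last patterns one sees that this probability is nonincreasing in $M$.

Only the direction of $X$ matters. We therefore take $A$ in the unit sphere $\Sigma_N$ of $\mathbb R^N$, and identify a set of weights $A\subset Q_N$ with $A/\sqrt N$. Let $\mathcal E(A,\rho)$ be the logarithm of the least number of Euclidean balls of radius $\rho$ that cover $A$, and set
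$$\rho_+=\frac{\log\log N}{\sqrt{\log N}},\qquad \rho_-=\frac1{\log\log N\,\sqrt{\log N}} .$$
We can also allow some errors. Given $0<\beta\le1$, call $x$ *acceptable* if $\xi^k\cdot x<0$ for fewer than $N^{1-\beta}$ indices $k\le M$. The main case is $\beta=1$, where this means $x\in H_M$. In all statements $\beta$ and $0<\varepsilon<1$ are fixed.

**Theorem 1.1.** *For large $N$ the following holds for every nonempty $A\subset\Sigma_N$. If*
$$\beta M\log N\ge(1+\varepsilon)\,\mathcal E(A,\rho_-)+\varepsilon N, \tag{1.1}$$
*then the output of any one-pass rule with values in $A$ and memory $S\le N^2/(\log N)^{12}$ is acceptable with probability at most $N^{-1/2}$.*

**Theorem 1.2.** *If $A\subset\Sigma_N$ and*
$$\beta M\log N\le(1-\varepsilon)\,\mathcal E(A,\rho_+)-\varepsilon N, \tag{1.2}$$
*there is a one-pass rule with values in $A$ and memory at most $N(\log N)^{14}$ whose output is acceptable with probability $1-o(1)$, uniformly in $A$.*

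A ball of radius $\rho_+$ meets the normalized cube in a set of Hamming diameter at most $\rho_+^2N$, hence in $e^{o(N)}$ points. So $\mathcal E(A,\rho_\pm)=\log\operatorname{card}A+o(N)$ uniformly for $A\subset Q_N$, and the two theorems match.

**Corollary 1.3.** *Let $A\subset Q_N$ be nonempty and $N(\log N)^{14}\le S\le N^2/(\log N)^{12}$. The best probability with which a one-pass rule with memory $S$ finds a point of $A\cap H_M$ tends to one if $M\log N\le\log\operatorname{card}A-\varepsilon N$, and to zero if $M\log N\ge\log\operatorname{card}A+\varepsilon N$.*

On average a half cube divides the size of a set by about $2$. For a rule that cannot keep the patterns, it behaves as if it divided that size by $N$.

For $A=Q_N$ the threshold is $N/\log_2N$, which is $\pi\log2\approx2.18$ times that of Theorem B. Since $MN$ bits hold all the patterns, the memory required jumps there from nearly linear to nearly quadratic. Theorems 1.1 and 1.2 also give the threshold $N\log q/\log N$ for weights in any fixed alphabet of $q\ge2$ real numbers, and $N\log\log N/(2\log N)$ for $A=\Sigma_N$.

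The rule behind Theorem 1.2 is not computationally efficient. On the cube there is an efficient one.

**Theorem 1.4.** *If $M\le(1-\varepsilon)N/\log_2N$, there is a randomized one-pass rule that finds a point of $Q_N\cap H_M$ with probability $1-o(1)$. It uses $O(N\log N)$ bits, and $O(N)$ arithmetic operations and one square root per pattern.*

When the points of $A$ are far apart, rereading the patterns does not remove the logarithm.

**Theorem 1.5.** *There is a universal constant $L$ with the following property. Fix $0<\delta<1$ and let $N$ be large. Let $A\subset Q_N$ have at least $e^{\varepsilon N}$ points, at mutual Hamming distances at least $\delta N$. If*
$$pS\le N^{2-\varepsilon},\qquad M\ge\frac{L}{\delta\varepsilon}\,\frac{\log\operatorname{card}A}{\log N}, \tag{1.3}$$
*then any $p$-pass rule with memory $S$ finds a point of $A\cap H_M$ with probability at most $e^{-\sqrt N}$.*

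There can be points to find for much larger $M$. Let $A$ be defined by $\lfloor N/2\rfloor$ random affine equations modulo $2$. Its minimum distance is typically at least $N/10$. The events $\{x\in A\}$ are pairwise independent, so by Theorem A and Chebyshev's inequality $A$ typically meets $H_M$ up to $M=\alpha_0N$.

Among earlier memory bounds, the closest is due to Dagan, Kur and Shamir [D-K-S]. They prove that finding a linear separator in one pass can require of order $N^2$ bits, for specially constructed data consisting of close pairs with opposite labels. The bounds of [R] and [S-S-V] concern the recovery of a hidden vector. For the binary perceptron with Gaussian patterns, Jo and Lee [J-L] find the threshold when the *coordinates* arrive one at a time. Zhang and Sun [Z-S] study algorithms that make linear measurements of the patterns. They reach $M$ proportional to $N$ on the whole cube with $O(\log^*N)$ matrix-vector products, which contrasts with Theorem 1.5. None of these works bounds the rules considered here.

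Talagrand's proofs in [T] rest on two principles, called A and B there, about the way one half cube cuts a large set. We add two more, and both directions of Corollary 1.3 follow from them. Informally, a measure is *round* if it lives near a sphere, and every direction sees only a tiny part of the radius.

**Principle C.** *Up to a negligible remainder, every probability on $\Sigma_N$ is a mixture of $e^{o(N)}$ round pieces.*

**Principle D.** *With overwhelming probability, a random cap takes from a round piece nearly its expected share, on the logarithmic scale, even when that share is very small.*

To see their use, stop a rule midway and split the law of its future output into round pieces. On a piece of radius $r$, a discarded pattern sees the output as the center plus a noise of size $r$. To survive with probability $1-1/N$, the pattern needs a margin $r\sqrt{2\log N}$. Only a fraction of about $1/N$ of a piece offers such a margin to a new pattern.

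Sections 2 and 3 establish Principles C and D. Theorems 1.1 and 1.2 are deduced in Sections 4 and 5. Sections 6 and 7 contain the proofs of Theorems 1.4 and 1.5. We have made no attempt to optimize the powers of $\log N$, and we do not determine the best constant in (1.3).

## 2. Cutting a measure into round pieces.

We write $|\cdot|$ for the Euclidean norm, $B(c,r)$ for a closed ball, and
$$\ell=\log N,\qquad \tau=N/\ell^3 .$$
The letter $L$ denotes universal constants, and $K$ denotes constants depending only on the fixed parameters. Both may change from line to line. We always assume $N$ large in terms of the fixed parameters.

A *round piece* is a triple $(\nu,c,r)$, where $|c|\le1$, $0\le r\le1$, and $\nu$ is a finitely supported probability on $\Sigma_N\cap B(c,r)$ such that, for all unit vectors $h$ and all $s\ge0$,
$$\nu(h\cdot(x-c)\ge s)\le e^{-\tau s^2}, \tag{2.1}$$
$$\nu(|x-c|\le s)\le e^{-\tau(r^2-s^2)}. \tag{2.2}$$

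For a nonzero finitely supported positive measure $\mu$ on $\Sigma_N$, set
$$\Psi(\mu)=\max_{c,r}\big(\log\mu(B(c,r))-\tau r^2\big).$$
The maximum exists because the support has finitely many subsets, each with a smallest enclosing ball. Taking the unit ball gives
$$\Psi(\mu)\ge\log\mu(\Sigma_N)-\tau. \tag{2.3}$$

**Lemma 2.1.** *If $B=B(c,r)$ attains the maximum and $\nu$ is the normalized restriction of $\mu$ to $B$, then $(\nu,c,r)$ is a round piece.*

**Proof.** No smaller ball contains the support of $\nu$. Hence $r\le1$. Also $|c|\le1$, since otherwise $c/|c|$ would be strictly closer than $c$ to every point of $\Sigma_N$.

By maximality, every ball of radius $s$ has $\mu$-measure at most $\mu(B)e^{-\tau(r^2-s^2)}$. This gives (2.2). It also gives (2.1), because $x\in B$ and $h\cdot(x-c)\ge s$ imply
$$|x-(c+sh)|^2\le r^2-s^2.\qquad\square$$

**Comment.** Restricting to a maximizer in order to gain regularity is the device used for spread families in [A-L-W-Z]. Decompositions of a measure into parts of small covariance appear in [E].

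The next statement is Principle C.

**Proposition 2.2.** *Every finitely supported probability $\mu$ on $\Sigma_N$ can be written $\mu=\sum_ip_i\nu_i+\mu'$, where $p_i>0$, the sum involves at most $e^{2\tau}$ round pieces $(\nu_i,c_i,r_i)$, and $\mu'$ is a positive measure of mass at most $1/N$.*

**Proof.** Remove the ball given by Lemma 2.1, and repeat with what is left. By (2.3) each step removes at least a fraction $e^{-\tau}$ of the remaining mass. After $\lfloor e^{2\tau}\rfloor$ steps the mass left is at most $\exp(-e^\tau/2)$. $\square$

For a round piece with $r\ge1/\ell$, call a point $x$ of its support *regular* if
$$|x-c|\ge(1-1/\ell)\,r,\qquad \|x-c\|_\infty\le\ell^3/\sqrt N .$$
By (2.2), and (2.1) in the $2N$ coordinate directions,
$$\nu(x\text{ is not regular})\le e^{-N/\ell^6}+2Ne^{-\ell^3}\le e^{-\ell^2}. \tag{2.4}$$

## 3. Intersecting a round piece with a random cap.

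We recall three facts about a vector $\omega$ of independent uniform signs, in any dimension. First,
$$E\exp(\omega\cdot u)\le e^{|u|^2/2},\qquad P(\omega\cdot u>t|u|)\le e^{-t^2/2}\quad(t\ge 0). \tag{3.1}$$
Second, by [T2], a convex $\lambda$-Lipschitz function $f$ satisfies
$$P(|f(\omega)-Ef(\omega)|\ge t)\le L\exp\big(-t^2/(L\lambda^2)\big). \tag{3.2}$$
Third, there is Kolmogorov's converse to (3.1) [L-T, Lemma 8.1]. For each $\eta>0$ there is $K=K(\eta)$ such that, if $|u|=1$ and $K\le t\le1/(K\|u\|_\infty)$, then
$$P(\omega\cdot u\ge t)\ge\exp\big(-(1+\eta)t^2/2\big). \tag{3.3}$$

Here is Principle D.

**Proposition 3.1.** *Fix $0<\varepsilon<1$. Let $(\nu,c,r)$ be a round piece with $r\ge1/\ell$, and let $\ell^{1/3}\le t\le\sqrt N/\ell^5$. Let $\nu'$ be a probability carried by the regular points, with*
$$\nu'\le\exp(\ell^2t^2)\,\nu .$$
*Let $\zeta=n^{-1/2}(\xi^1+\dots+\xi^n)$, where $n\ge1$ is arbitrary. Then, with probability at least $1-\exp(-N/\ell^8)$,*
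$$\nu'(\zeta\cdot(x-c)>tr)\ge\exp\big(-(1+\varepsilon)t^2/2\big). \tag{3.4}$$

**Proof.** Write $u=(x-c)/r$. For $e^{-t^2}\le\theta\le1$ define
$$f_\theta(\zeta)=\max\Big\{\int\zeta\cdot u\,d\mu;\ \mu\text{ a probability},\ \mu\le\nu'/\theta\Big\}.$$
This is the average of the top fraction $\theta$ of the values of $\zeta\cdot u$ under $\nu'$. It is a convex function of $\zeta$.

By (2.1), each $\mu$ in this definition satisfies, for unit $h$ and $s\ge0$,
$$\mu(h\cdot u\ge s)\le\min\big(1,\exp(2\ell^2t^2-Ns^2/\ell^5)\big).$$
Integrating in $s$ gives $|\int u\,d\mu|\le3\ell^{7/2}t/\sqrt N$. This bounds the Lipschitz constant of $f_\theta$. The map from the patterns to $\zeta$ is linear of norm one. So, with $\eta=\varepsilon/20$, (3.2) yields
$$P(|f_\theta-Ef_\theta|\ge\eta t)\le\tfrac12\exp(-N/\ell^8). \tag{3.5}$$

Now choose
$$t_1=(1+4\eta)t,\qquad \theta=\tfrac12\exp\big(-(1+\eta)t_1^2/2\big).$$
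Since $t$ is large,
$$\eta\theta\ge\exp\big(-(1+\varepsilon)t^2/2\big)\ge e^{-t^2}\ge\exp(-N/\ell^{10}). \tag{3.6}$$
For regular $x$ we have $1-1/\ell\le|u|\le1$ and $t\|u\|_\infty\le1/\ell$. Thus (3.3), used with $\eta/2$, gives $E\nu'(\zeta\cdot u\ge t_1)\ge2\theta$. With probability at least $\theta$ we therefore have $\nu'(\zeta\cdot u\ge t_1)\ge\theta$, and then $f_\theta\ge t_1$. By (3.6), $\theta$ exceeds the right side of (3.5). Hence
$$Ef_\theta\ge t_1-\eta t .$$

On the other hand, for $s>0$ Jensen's inequality gives
$$\exp(sf_{\eta\theta})\le(\eta\theta)^{-1}\int\exp(s\,\zeta\cdot u)\,d\nu'.$$
Using (3.1) and optimizing in $s$, we get $Ef_{\eta\theta}\le\sqrt{2\log(1/(\eta\theta))}\le\sqrt2\,t$.

By (3.5) for $\theta$ and $\eta\theta$, with probability at least $1-\exp(-N/\ell^8)$,
$$f_\theta\ge(1+2\eta)t,\qquad f_{\eta\theta}\le2t .$$
On this event $\nu'(\zeta\cdot u>t)\ge\eta\theta$, since otherwise
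$$f_\theta\le\eta f_{\eta\theta}+(1-\eta)t\le(1+\eta)t .$$
Now (3.4) follows from (3.6). $\square$

## 4. Proof of Theorem 1.1.

Write $\mathcal E=\mathcal E(A,\rho_-)$. The volume bound gives $\mathcal E\le N\log(3/\rho_-)\le N\log\ell$. We may assume that $M$ is the least integer satisfying (1.1), so that
$$N/(K\ell)\le M\le KN(\log\ell)/\ell .$$
Set
$$\eta=\varepsilon/50,\qquad a^2=2\beta(1-\eta)\ell,\qquad m=\lfloor N/\ell^2\rfloor,\qquad J=\lfloor(1-\eta)M/m\rfloor .$$
Then $\ell/K\le J\le\ell^2$. We divide the first $Jm$ patterns into $J$ consecutive blocks of length $m$.

We use the standard bound on the norm of a random matrix [T, (3.12)]. With probability at least $1-e^{-N/L}$,
$$\forall y\in\mathbb R^N,\qquad\sum_{k\le M}(\xi^k\cdot y)^2\le L_0N|y|^2, \tag{4.1}$$
where $L_0$ is universal. We say that a block is *bounded* if (4.1) holds with the sum restricted to that block.

The first lemma is proved by successive intersections, as in [T]. Its exceptional probability is small enough for a union bound over all states of the memory.

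**Lemma 4.1.** *Fix a round piece $(\nu,c,r)$ with $r\ge1/\ell$. Consider a block $\xi^1,\dots,\xi^m$ with sum $G$. Let $D$ be the set of points that make fewer than $N^{1-\beta}$ errors on this block. Outside an event of probability $\exp(-N^2/\ell^{11})$, if the block is bounded then*
$$\nu\big(\{x\in D;\ G\cdot x<(1-2\eta)mar\}\big)\le1/N. \tag{4.2}$$

**Proof.** Let $n_0=N^{1-\beta}$, and let $e_k(x)$ count the indices $i\le k$ with $\xi^i\cdot x<0$. Put
$$w_k(x)=1_{\{x\text{ regular}\}}\exp(-e_k(x)/n_0),\qquad Z_k=\int w_k\,d\nu,$$
$$\theta=\exp\big(-(1+\eta)a^2/2\big)=N^{-\beta(1-\eta^2)} .$$
Call step $k$ *unlucky* if $Z_{k-1}\ge N^{-2}$ and the probability $\nu'=w_{k-1}\nu/Z_{k-1}$ satisfies
$$\nu'(-\xi^k\cdot(x-c)>ar)<\theta .$$
By Proposition 3.1, given the earlier patterns, this has probability at most $\exp(-N/\ell^8)$. The probability of at least $\eta m/2$ unlucky steps is therefore at most
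$$2^m\exp\big(-\eta mN/(2\ell^8)\big)\le\exp(-N^2/\ell^{11}).$$
This is the exceptional event, and we assume that it does not occur.

If $\nu(D)\le1/N$ there is nothing to prove. Otherwise (2.4) shows that $Z_k\ge Z_m\ge N^{-2}$ for all $k\le m$. Let
$$I=\{k\le m;\ \xi^k\cdot c\ge ar\}.$$
If $k\notin I$ and step $k$ is not unlucky, then $\nu'(\xi^k\cdot x<0)\ge\theta$, so that
$$Z_k\le\big(1-\theta/(2n_0)\big)Z_{k-1}.$$
Since $\theta/n_0=N^{-1+\beta\eta^2}$, having $\eta m/2$ such steps would force $Z_m<N^{-2}$. Consequently $\operatorname{card}I\ge(1-\eta)m$.

Suppose that the block is bounded, and let $G_I=\sum_{k\in I}\xi^k$. Then $|G_I|\le\sqrt{L_0Nm}$. By (2.1) with $s=\ell^3/\sqrt N$, outside a set of $\nu$-measure at most $1/N$,
$$G_I\cdot x\ge(1-\eta)mar-\ell^3\sqrt{L_0m}.$$
For $x\in D\cap\Sigma_N$, the Cauchy–Schwarz inequality shows that the other patterns contribute at least $-\sqrt{L_0Nn_0}$ to $G\cdot x$. Both error terms are $o(mar)$, which proves (4.2). $\square$

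Now fix a rule. For $1\le j\le J$ and a state $z$, let $\mu_{j,z}$ be the law of the output when the rule is started in state $z$ just after block $j$. Decompose $\mu_{j,z}$ by Proposition 2.2, and let $C_{j,z}$ be the set of centers. These objects are not random. Put
$$C_0=\{0\},\qquad C_j=C_{j,z_{jm}},\qquad d_j=\operatorname{dist}(X,C_j).$$
The set $C_j$ depends only on the first $j$ blocks and has at most $e^{2\tau}$ points. Also $d_0=1$. Let $G_j$ be the sum of the patterns of block $j$.

**Lemma 4.2.** *Outside an event of probability $\exp(-N/(K\ell))$, if $X$ is acceptable then*
$$\forall j\le J,\qquad d_j\ge1/(K\sqrt\ell). \tag{4.3}$$

**Proof.** The last $M'=M-Jm\ge\eta M$ patterns are independent of $C_1,\dots,C_J$. For a fixed $c$ with $|c|\ge1/2$, the Paley–Zygmund inequality and symmetry give $P(\xi\cdot c\le-1/4)\ge3/32$. So, except with probability $e^{-M'/L}$, at least $M'/20$ of these patterns satisfy $\xi\cdot c\le-1/4$. Since $\tau=o(M')$, we can require this for all such $c$ in $\bigcup_jC_j$.

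If $X$ is acceptable, at least $M'/40$ patterns then satisfy $\xi\cdot(X-c)\ge1/4$. By (4.1), $|X-c|^2\ge M'/(LN)\ge1/(K\ell)$. If $|c|<1/2$, then $|X-c|\ge1/2$. $\square$

**Lemma 4.3.** *Outside an event of probability $3J/N$, if $X$ is acceptable then (4.3) holds and*
$$G_j\cdot X\ge(1-2\eta)\,ma\,d_j\qquad(1\le j\le J). \tag{4.4}$$

**Proof.** Apply Lemma 4.1 to block $j$ and to every piece of radius at least $1/\ell$ of every $\mu_{j,z}$. The union of the exceptional events depends only on block $j$, and has probability at most
$$2^Se^{2\tau}\exp(-N^2/\ell^{11})\le e^{-N}.$$
Condition on the first $j$ blocks, assuming that block $j$ is bounded and avoids this union. The conditional law of $X$ is $\mu_{j,z_{jm}}$. On a piece of radius $r$ of this measure, $\operatorname{dist}(x,C_j)\le r$. Hence, by (4.2), the conditional probability that $X$ is acceptable, that $d_j\ge1/\ell$, and that (4.4) fails for this $j$ is at most $2/N$. Sum over $j$, and use (4.1) and Lemma 4.2. $\square$

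**Proof of Theorem 1.1.** Choose a set $A'$ of $e^{\mathcal E}$ points such that every point of $A$ is within $\rho_-$ of one of them. For $y\in A'$, let $c_j(y)$ be a point of $C_j$ nearest to $y$. Let $u_j(y)$ be the unit vector in the direction of $y-c_{j-1}(y)$, or $0$ if this difference vanishes.

The vector $u_j(y)$ is determined before block $j$ is read. So (3.1) gives
$$E\exp\Big(s\sum_{j\le J}G_j\cdot u_j(y)\Big)\le\exp(s^2M/2).$$
With probability at least $1-e^{-\tau}$, therefore,
$$\forall y\in A',\qquad\sum_{j\le J}G_j\cdot u_j(y)\le\sqrt{2M(\mathcal E+\tau)}. \tag{4.5}$$
Similarly, with probability at least $1-2Je^{-\tau}$,
$$\forall j\le J,\ \forall c\in C_{j-1},\qquad|G_j\cdot c|\le\sqrt{6m\tau}. \tag{4.6}$$

It remains to show that (4.1) and (4.3)–(4.6) cannot all hold. Suppose they do, and take $y\in A'$ with $|X-y|\le\rho_-$. By (4.3), $|y-c_{j-1}(y)|=(1+o(1))d_{j-1}$, uniformly in $j$. Hence
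$$G_j\cdot u_j(y)\ge(1-3\eta)\,ma\,\frac{d_j}{d_{j-1}}-K\sqrt\ell\,\big(|G_j\cdot(X-y)|+\sqrt{m\tau}\big).$$
By (4.1),
$$\sum_j|G_j\cdot(X-y)|\le\sqrt{L_0NM}\,\rho_-=o(M).$$
Also $J\sqrt{m\tau}=o(M)$. By the inequality of arithmetic and geometric means and (4.3),
$$\sum_{j\le J}\frac{d_j}{d_{j-1}}\ge J\,d_J^{1/J}\ge(1-o(1))J .$$
The sum in (4.5) is thus at least $(1-5\eta)Ma$, and so
$$(1-5\eta)^2(1-\eta)\,\beta M\ell\le\mathcal E+\tau .$$
This contradicts (1.1). The excluded events have total probability at most $4J/N\le N^{-1/2}$. $\square$

## 5. Proof of Theorem 1.2.

Our rule will remember only sums of patterns. We first show that a direction chosen from a sum treats the summands almost equally.

**Lemma 5.1.** *Let $\zeta^1,\dots,\zeta^n$, with $n\le N$, be independent points of $Q_N$, each with density at most $e^\gamma$ with respect to the uniform law. Let $\bar\zeta$ be their average, and let $u$ be a function of $\bar\zeta$ with $|u|\le1$. For every $i\le n$, every integer $k_0\ge1$ and every $t>0$,*
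$$P\Big((\bar\zeta-\zeta^i)\cdot u\ge t+2\ell\sqrt{4\gamma+8\ell/k_0}\Big)\le e^{k_0\gamma-t^2/2}+N^{-3}. \tag{5.1}$$

**Proof.** We may take $i=1$. Let $\bar\zeta_k$ be the average of the first $k$ points. We claim that for $k<k'\le n$ and $s>0$,
$$P\big((\bar\zeta_{k'}-\bar\zeta_k)\cdot u\ge s\big)\le\exp(k'\gamma-ks^2/2). \tag{5.2}$$
Fix the points of index larger than $k'$. At the cost of a factor $e^{k'\gamma}$ we may suppose the others uniform. Condition on $\bar\zeta_{k'}$, which fixes $u$. Different coordinates remain independent. In each coordinate, the first $k$ entries are a sample without replacement from $k'$ given signs. By Hoeffding's comparison with independent sampling [H, Theorem 4], the centered sum of this sample has Laplace transform at most $e^{k\lambda^2/2}$ at $\lambda$. Multiplying over the coordinates proves (5.2).

Use (5.2) with $s=t$ to go from $1$ to $\min(k_0,n)$. Then use it with $k'=\min(2k,n)$ and $s^2=4\gamma+8\ell/k_0$ until $n$ is reached. There are at most $2\ell$ steps of the second kind, and each fails with probability at most $N^{-4}$. $\square$

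In this section we set
$$\eta=\varepsilon/20,\qquad a^2=2\beta(1+\eta)\ell,\qquad m=\lfloor N/\ell^{12}\rfloor,\qquad J=\lceil M/m\rceil .$$
It suffices to treat $J$ blocks of $m$ patterns. By (1.2) and the volume bound, $Jm=o(N)$ and $J\le\ell^{12}$.

For a finite set $D$, write $\Psi(D)$ for the value of $\Psi$ at its counting measure, with $\Psi(\emptyset)=-\infty$. Let $A_0$ be a maximal subset of $A$ with mutual distances larger than $\rho_+$. By (2.3),
$$\Psi(A_0)\ge\mathcal E(A,\rho_+)-\tau. \tag{5.3}$$

**The rule.** We construct sets $A_0\supset A_1\supset\dots\supset A_J$. If some $\Psi(A_j)\le0$, the rule gives up and returns an arbitrary point of $A$.

Otherwise, before block $j$, it chooses a ball $B=B(c,r)$ that attains $\Psi(A_{j-1})$. This ball contains at least two points of $A_0$, so $r\ge\rho_+/2$. Call a pattern of block $j$ *ordinary* if $\xi\cdot c\ge-\eta ar$, and *exceptional* otherwise. The rule records the number $n$ and the sum $G$ of the ordinary patterns, and the number $n'$ and the sum $G'$ of the exceptional ones. It sets
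$$A_j=\{x\in A_{j-1}\cap B;\ \ G\cdot(x-c)\ge(1+2\eta)nar,\ \ G'\cdot(x-c)\ge n'\ell^2r\}. \tag{5.4}$$
At the end it returns a point $X$ of $A_J$.

All choices are made by fixed conventions, so the sets $A_j$ can be recomputed from the recorded integers. These occupy at most $LJN\ell\le N\ell^{14}$ bits.

Given the earlier blocks, (3.1) shows that the probability $q$ that a pattern of block $j$ is exceptional satisfies
$$q\le\exp(-\eta^2a^2r^2/2)\le\exp\big(-(\log\ell)^2/K\big)\le\ell^{-10}.$$
Call the block *typical* if $n'\le m/\ell^4$, and if moreover $n'=0$ in case $q<N^{-3}$. By Hoeffding's inequality, this fails with probability at most $2N^{-2}$.

In the next two lemmas we condition on the earlier blocks, during which the rule has not given up. We also condition on the positions of the exceptional patterns in block $j$, assumed typical. The patterns of the block are then independent. The ordinary ones have density at most $\exp(2\ell^{-10})$, and the exceptional ones have density at most $N^3$. Their joint density is at most $e^m$.

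**Lemma 5.2.** *With conditional probability at least $1-N^{-2}$,*
$$\Psi(A_j)\ge\Psi(A_{j-1})-(1+7\eta)\beta m\ell. \tag{5.5}$$

**Proof.** Let $\nu$ be uniform on $A_{j-1}\cap B$. By Lemma 2.1, $(\nu,c,r)$ is a round piece.

Suppose first that the patterns are uniform, with their division into two groups kept fixed. Apply Proposition 3.1, with $\eta$ in place of $\varepsilon$, to $\nu$ conditioned on the regular points, with
$$\zeta=G/\sqrt n,\qquad t=(1+2\eta)a\sqrt m .$$
Outside an event of probability $\exp(-N/\ell^8)$, the regular points that satisfy the first inequality of (5.4) have $\nu$-measure at least $\frac12\exp(-(1+\eta)t^2/2)$.

Condition $\nu$ on this set. The resulting probability is at most $\exp(\ell^2m)\nu$, and it is independent of $G'$. If $n'\ge1$, apply Proposition 3.1 to it, with $\zeta=G'/\sqrt{n'}$ and with $\sqrt m$ in place of $t$. Since $\sqrt{mn'}\ge n'\ell^2$, the points of this second cap satisfy the second inequality of (5.4). If $n'=0$, that inequality is void. So, with probability at least $1-2\exp(-N/\ell^8)$,
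$$\nu(A_j)\ge\tfrac12\exp\big(-(1+\eta)(t^2+m)/2\big)\ge\exp\big(-(1+7\eta)\beta m\ell\big).$$

Returning to the true conditional law multiplies the probability of failure by at most $e^m$, which leaves it below $N^{-2}$. Finally $A_j\subset B$, so
$$\Psi(A_j)\ge\log\operatorname{card}A_j-\tau r^2=\Psi(A_{j-1})+\log\nu(A_j).\qquad\square$$

**Lemma 5.3.** *For each pattern $\xi$ of block $j$, the conditional probability that the rule never gives up, that $\xi\cdot c\ge-\ell$, and that $\xi\cdot X<0$ is at most $3N^{-\beta(1+\eta)}$.*

**Proof.** Condition also on the later blocks, and on the patterns of block $j$ of the other type than $\xi$. Put $u=(X-c)/r$, or $u=0$ if the rule gives up. Then $|u|\le1$, and $u$ is a function of the sum of the patterns of block $j$ of the same type as $\xi$.

If $\xi$ is ordinary, use (5.1) with $\gamma=2\ell^{-10}$, $k_0=\lceil\ell^4\rceil$ and $t=a$. Outside an event of probability $3N^{-\beta(1+\eta)}$, if the rule does not give up, (5.4) gives
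$$\xi\cdot u\ge(1+2\eta)a-a-1\ge\eta a .$$
Then $\xi\cdot X=\xi\cdot c+r\,\xi\cdot u\ge0$.

If $\xi$ is exceptional, use (5.1) with $\gamma=3\ell$, $k_0=1$ and $t=\ell$. Outside an event of probability $2N^{-3}$, we get in the same way $\xi\cdot u\ge\ell^2/2$. Then $r\,\xi\cdot u\ge\ell$, so $\xi\cdot c\ge-\ell$ implies $\xi\cdot X\ge0$. $\square$

**Proof of Theorem 1.2.** By (1.2) and (5.3),
$$\Psi(A_0)-(1+7\eta)\beta Jm\ell\ge\varepsilon N-\tau-2m\ell>0 .$$
By Lemma 5.2, with probability $1-o(1)$ all blocks are typical and the rule never gives up. By (3.1), with probability $1-o(1)$ every pattern satisfies $\xi\cdot c\ge-\ell$ for the center $c$ of its block. By Lemma 5.3, the expected number of errors on the intersection of these events is at most
$$3Jm\,N^{-\beta(1+\eta)}=o(N^{1-\beta}).$$
Markov's inequality finishes the proof. $\square$

## 6. Proof of Theorem 1.4.

In this section the cube is not normalized. Set
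$$a^2=2(1+\varepsilon)\ell,\qquad\delta=\varepsilon^4/4,\qquad\eta=\varepsilon/8 .$$

**The rule.** The state is a point $c\in(-1,1)^N$, initially $0$. Write $D_i=1-c_i^2$ and $W=\sum_iD_i$. If $W<\delta N$, the state is frozen from then on. Otherwise, on reading $\xi$, perform
$$c_i\ \longleftarrow\ c_i+\gamma\,\xi_i(1-c_i^2),\qquad\gamma=\frac{a\sqrt W+\min(|\xi\cdot c|,\ell\sqrt N)}{W}. \tag{6.1}$$
Then round each $c_i$ towards zero to a multiple of $N^{-4}$. At the end, output independent signs $X_i$ with means $c_i$. The bounds on memory and on the number of operations are clear.

**Comment.** The update is a discrete form of stochastic localization [E] for a product measure, and is related to the Bayesian on-line rule of [S-W]. The absolute value in (6.1) makes $\gamma$ even in $\xi$, so the update has mean zero.

At a state that is not frozen we have $\gamma\le K\ell/\sqrt N$. Along the segment described by the update, $1-c_i^2$ changes by at most $3\gamma D_i$. In particular $c$ stays in $(-1,1)^N$. Put $\gamma_0=a/\sqrt W$. By (3.1), for each fixed $q<\infty$ and uniformly in the state,
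$$E|\gamma/\gamma_0-1|^q\to0. \tag{6.2}$$

**Lemma 6.1.** *With probability $1-o(1)$ the state is never frozen.*

**Proof.** Let $h(s)$ be the entropy of a sign of mean $s$, and let $\mathcal H(c)=\sum_ih(c_i)$. We use the elementary facts
$$h''(s)=-\frac1{1-s^2},\qquad(1-s^2)|h'(s)|\le1,\qquad h(s)\le\sqrt{1-s^2}.$$
By Taylor's formula, the update (6.1) changes $\mathcal H$ by
$$\gamma\sum_ih'(c_i)D_i\xi_i-(1+O(\gamma))\,\gamma^2W/2 .$$
The first term is odd in $\xi$. By (6.2), the change has conditional mean $-(1+o(1))a^2/2$. Its conditional second moment is at most $K\ell^4$. Rounding towards zero can only increase $\mathcal H$.

By Doob's inequality, with probability $1-o(1)$ we have at all times
$$\mathcal H(c)\ge N\log2-(1+o(1))Ma^2/2-N^{2/3}\ge\varepsilon^2N/2 .$$
Since $\mathcal H(c)\le\sqrt{NW}$, this gives $W\ge\delta N$. $\square$

**Lemma 6.2.** *Let $v\in Q_N$ and $0<\theta\le a/\sqrt{\delta N}$. Put*
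$$Y(c)=\exp\big(-\theta\,v\cdot c+(1+\eta)\theta^2W/2\big).$$
*If the rule is run from a state $c$ on at most $N$ fresh patterns, then $E\exp(-\theta\,v\cdot X)\le2Y(c)$.*

**Proof.** Consider one update. Let
$$b_i=\theta D_i\big(v_i+(1+\eta)\theta c_i\big),\qquad\sigma^2=\theta^2\sum_iD_i^2,\qquad V=\xi\cdot b/\sigma .$$
Then $|b|=(1+o(1))\sigma$ and $\gamma^2\sigma^2\le K\ell^3/N$. The update changes $\log Y$ by exactly
$$-\gamma\sigma V-(1+\eta)\gamma^2\sigma^2/2 .$$
Now $\gamma$ is even in $\xi$, $V$ is odd, and $\cosh s\le e^{s^2/2}$. So the mean of the factor by which $Y$ is multiplied is at most $Ee^U$, where
$$U=\tfrac12\gamma^2\sigma^2(V^2-1-\eta).$$
By (3.1), (6.2) and Hölder's inequality,
$$EU=\tfrac12\gamma_0^2\sigma^2(-\eta+o(1)),\qquad E\big(U^2e^{|U|}\big)\le K\gamma_0^4\sigma^4 .$$
As $\gamma_0\sigma\to0$, it follows that $Ee^U\le1$. Each rounding changes $\log Y$ by at most $N^{-3}$. So the mean of $Y$ at the final state is at most $2Y(c)$.

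Finally $\theta\to0$, so given the final state,
$$E\exp\big(-\theta v_i(X_i-c_i)\big)\le\exp\big((1+\eta)\theta^2D_i/2\big).$$
Multiplying over $i$ proves the lemma. $\square$

**Proof of Theorem 1.4.** Fix $k$ and condition on the first $k$ patterns. Let $c$ and $W$ refer to the moment just before $\xi^k$ is read. Suppose that the state is not frozen and that $|\xi^k\cdot c|\le\ell\sqrt N$. The next state $c'$ then satisfies
$$\xi^k\cdot c'\ge a\sqrt W-N^{-3},\qquad W'\le(1+o(1))W .$$
Lemma 6.2, with $v=\xi^k$ and $\theta=a/\sqrt W$, bounds the conditional probability that $\xi^k\cdot X<0$ by
$$2Y(c')\le2\exp\big(-(1-2\eta)a^2/2\big)\le2N^{-1-\varepsilon/2}.$$
By Lemma 6.1 and (3.1), our two suppositions hold for all $k\le M$ with probability $1-o(1)$. Summing over $k$ completes the proof. $\square$

## 7. Proof of Theorem 1.5.

We again view $A$ as a subset of $\Sigma_N$. We may discard one pattern and assume $M=2m$. By (1.3), $m\ge N/\ell$. For a sequence $\Xi=(\xi^1,\dots,\xi^m)$ with sum $G$, write $H(\Xi)=\bigcap_{k\le m}H(\xi^k)$, and define
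$$\Omega=\Big\{\Xi;\ \max_{x\in A}G\cdot x\le2\sqrt{m\log\operatorname{card}A}\Big\}.$$
By (3.1), $P(\Omega^c)\le1/\operatorname{card}A\le e^{-\varepsilon N}$. Put $n=N^{1-\varepsilon/4}$.

We need the Sudakov minoration for signs [T1, Proposition 2.2]. If $q$ vectors $y^i$ have mutual distances at least $d$ and satisfy $\|y^i\|_\infty\le s$, then
$$E\max_{i\le q}\xi\cdot y^i\ge\frac1L\min\big(d\sqrt{\log q},\ d^2/s\big). \tag{7.1}$$
As in [T, Lemma 4.2], we combine it with (3.2). We do so for many mutually orthogonal groups of points at once.

**Lemma 7.1.** *If $D\subset A$ and $\operatorname{card}D\le e^{3n}$, then*
$$P\big(\Xi\in\Omega,\ \operatorname{card}(D\cap H(\Xi))\ge e^{n/2}\big)\le\exp(-N^{2-\varepsilon/2}).$$

**Proof.** Let $q=\lceil N^{\varepsilon/5}\rceil$ and $g=\lfloor n/(4q\ell)\rfloor$. A *configuration* is a sequence $E_1,\dots,E_g$ of subsets of $D$, each of $q$ points, such that the differences of points of $E_i$ are orthogonal to all points of $E_1\cup\dots\cup E_{i-1}$. There are at most $e^{3ngq}$ configurations.

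Every subset of $D$ with at least $e^{n/2}$ points contains a configuration. Indeed, the inner product of two points of the cube takes at most $N+1$ values, and $e^{n/2}\ge q(N+1)^{gq}$. So at each stage we can find $q$ points that have the same inner products with all the points already chosen.

Fix a configuration and a point $x^i$ in each $E_i$. Define
$$F(\Xi)=\sum_{k\le m}\sum_{i\le g}\max_{x\in E_i}\xi^k\cdot(x^i-x).$$
This function is convex. By orthogonality its Lipschitz constant is at most $2\sqrt{mg}$. By (7.1) with $d=2\sqrt\delta$ and $s=N^{-1/2}$,
$$EF\ge mgb,\qquad\text{where } b=\sqrt{\delta\varepsilon\ell}/L .$$
If $\Xi\in\Omega$ and the configuration lies in $H(\Xi)$, then
$$F(\Xi)\le\sum_{i\le g}G\cdot x^i\le2g\sqrt{m\log\operatorname{card}A}\le mgb/2,$$
provided the constant in (1.3) is large enough. By (3.2), this has probability at most $L\exp(-mgb^2/L)$.

Since $3nq\le m$ and $b\to\infty$, the sum over all configurations is at most $e^{-mg}$. Finally $mg\ge N^{2-\varepsilon/2}$. $\square$

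**Proof of Theorem 1.5.** Give the first $m$ patterns $\Xi$ to one player, and the other $m$ patterns $\Xi'$ to a second player. They communicate one bit at a time, as follows.

Each first announces whether their sequence belongs to $\Omega$, and they stop unless both do. They then run the rule by passing its state back and forth, including the final state. At the end each announces whether the output satisfies all of their inequalities. This takes at most $2pS+4\le T$ bits, where $T=\lceil3N^{2-\varepsilon}\rceil$.

Consider a partial conversation $v$ that begins with two positive answers. The inputs that produce $v$ form a product $R_v\times R'_v\subset\Omega\times\Omega$. Given $v$, the sequences $\Xi$ and $\Xi'$ are therefore independent. Define
$$D_v=\{x\in A;\ P(x\in H(\Xi)\mid\Xi\in R_v)\ge e^{-n}\},$$
and define $D'_v$ in the same way for the second player.

Call $v$ *heavy* if it occurs with probability at least $4^{-T}$. The probability of ever meeting a $v$ that is not heavy is at most $2^{1-T}$. If $v$ is heavy, Lemma 7.1 shows that every $D\subset A$ with at most $e^{3n}$ points satisfies
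$$\sum_{x\in D}P(x\in H(\Xi)\mid\Xi\in R_v)\le e^{n/2}+e^{3n}4^T\exp(-N^{2-\varepsilon/2})\le2e^{n/2}. \tag{7.2}$$
A subset of $D_v$ with $\lfloor e^{3n}\rfloor$ points would violate (7.2). So $D_v$ is smaller than that, and (7.2) applies to $D_v$ itself. The same holds for $D'_v$.

A point outside $D'_v$ lies in $H(\Xi')$ with conditional probability less than $e^{-n}$, and symmetrically for $D_v$. By independence, for heavy $v$,
$$P\big(H_M\text{ meets }D_v\triangle D'_v\ \big|\ v\big)\le4e^{-n/2}. \tag{7.3}$$

Just after the first two bits, $D_v$ and $D'_v$ are empty, because $P(x\in H(\Xi)\mid\Omega)\le2(3/4)^m<e^{-n}$. At the end of a successful conversation, $X$ belongs to both sets. In the spirit of [R], consider the first moment at which $X\in D_v\cup D'_v$. One bit changes only one of the two sets, so at that moment $X\in D_v\triangle D'_v$.

The probabilities of all partial conversations sum to at most $T+1$. By (7.3), the probability of success is therefore at most
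$$2e^{-\varepsilon N}+2^{1-T}+4(T+1)e^{-n/2}\le e^{-\sqrt N}.\qquad\square$$
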